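\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\In}{\widehat{\mathbb{I}}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Softmax with Cross-Entropy through a Likelihood Ratio:\\
A Short Proof that Classifiers Estimate Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Kim and Gedeon showed that the optimal cross-entropy of a neural network classifier, with softmax corrected by the label probabilities, gives a strongly consistent estimate of the mutual information between inputs and labels. Their proof combines a variational bound, a universal approximation theorem and a uniform law of large numbers. We give a self-contained proof of about one page. Its main step is that the likelihood ratio of a classifier to the true posterior has mean at most one, so that Markov's inequality replaces both the variational bound and the uniform law. The proof needs no densities and no bound on the pointwise mutual information. It also gives one sequence of architectures whose estimates converge almost surely for every distribution on the input space.
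\end{abstract}

\section{Introduction}

A classifier trained with cross-entropy does more than predict labels: the value of its loss measures how much the inputs say about them. Qin, Kim and Gedeon~\cite{qin2019,qin2021} made this precise. They introduced the probability-corrected softmax (PC-softmax) and showed that the infimum of its cross-entropy over neural networks determines the mutual information (MI), and that the empirical infimum is a strongly consistent estimator.

Their proof follows the analysis of the estimator MINE by Belghazi et al.~\cite{belghazi2018}. A variational bound~\cite{barber2003,mcallester2020} shows that the population objective is at most the MI. Universal approximation~\cite{hornik1989} shows that the bound is nearly attained. A uniform law of large numbers then ties the empirical objective to the population objective, for all networks in a family at once. The shortest version of this argument that we know is that of Shalev, Painsky and Ben-Gal~\cite{shalev2020}, for conditional entropy. It has the same three parts.

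In this work, we compare each network with the true posterior \emph{on the sample itself}. A fixed network beats the posterior by $\delta$ nats per example with probability at most $e^{-n\delta}$, whatever the size of its outputs. This bounds the estimator from above. To bound it from below, one good network and the ordinary law of large numbers suffice.

Our contributions are the following.
\begin{itemize}
\item We prove both theorems of~\cite{qin2019} from textbook probability and Hilbert space facts. We invoke no variational bound, approximation theorem or uniform law of large numbers.
\item We drop the density and boundedness assumptions of the original proof. In particular, a label may have posterior probability zero on part of the input space.
\item We show that the same argument covers growing families of networks, including families for which the uniform law is false.
\end{itemize}

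\section{Preliminaries}

This section fixes the setting and recalls the objective that a classifier optimises.

\subsection{Notation}

Inputs lie in a compact set $\mathcal{X}\subset\R^D$ and labels in $\{1,\dots,M\}$. The pairs $(\X,Y),(\X_1,Y_1),(\X_2,Y_2),\dots$ are independent with a common, arbitrary distribution. We write $p_y=P(Y=y)$ and discard labels with $p_y=0$, since they play no role. The vector $\hat p$ holds the label frequencies among the first $n$ examples. Logarithms are natural.

For $z\in\R^M$, let $|z|=\max_y|z_y|$. For $f:\mathcal{X}\to\R^M$, let $\|f\|=\sup_{\x}|f(\x)|$. A \emph{$\delta$-net} of a family $\F$ of such maps is a finite subset that comes within distance $\delta$ of every member of $\F$.

The activation $\psi$ is either the ReLU or a continuous function with limits $0$ at $-\infty$ and $1$ at $+\infty$. A \emph{shallow network} of width $k$ is a map
\[
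f(\x)=\sum_{j=1}^{k}v_j\,\psi(a_j\cdot\x+b_j),\qquad v_j\in\R^M,\quad a_j\in\R^D,\quad b_j\in\R .
\]
Let $\mathcal{N}$ be any class of continuous maps $\mathcal{X}\to\R^M$ that contains the shallow networks, for example all feed-forward networks with activation $\psi$. A \emph{compact family} is a set $\{f_\phi:\phi\in\Phi\}\subset\mathcal{N}$, where $\Phi$ is a compact set of parameter vectors and $f_\phi(\x)$ is jointly continuous in $(\phi,\x)$. By uniform continuity, a compact family has a $\delta$-net for every $\delta>0$.

\subsection{Mutual Information and Its Variational Form}

Put $r(\x)_y=P(y\mid\x)/p_y$, so that $0\le r(\x)_y\le 1/p_y$ and $\sum_y p_y\,r(\x)_y=1$. The mutual information is
\begin{equation}
\I=\I(\X;Y)=\E\log r(\X)_Y .
\end{equation}
Here $r(\X)_Y>0$ almost surely, and its logarithm is integrable because $t|\log t|$ is bounded on $(0,1]$.

For a probability vector $q$, the PC-softmax of~\cite{qin2019} is
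\begin{equation}
\sigma_q(z)_y=\frac{e^{z_y}}{\sum_j q_je^{z_j}},\qquad\text{so that}\qquad\sum_y q_y\,\sigma_q(z)_y=1 .
\label{eq:pc}
\end{equation}
The expected and empirical cross-entropies with PC-softmax are $-J$ and $-J_n$, where
\begin{equation}
J(f)=\E\log\sigma_p(f(\X))_Y,\qquad
J_n(f)=\frac1n\sum_{i=1}^n\log\sigma_{\hat p}(f(\X_i))_{Y_i}.
\end{equation}
The function $J$ is the variational objective of~\cite{qin2019}. We do not assume the bound $J\le\I$; it will come out of the proof. Training over a family $\F$ gives the estimator
\begin{equation}
\In(\F)=\sup_{f\in\F}J_n(f).
\end{equation}

\section{Classifiers as MI Estimators}

We state the two theorems of~\cite{qin2019} with signs and quantifiers made explicit, first for balanced labels and then in general.

\subsection{Softmax with Balanced Labels}

Let $\sigma(z)_y=e^{z_y}/\sum_je^{z_j}$ be the ordinary softmax, and let $L(f)=-\E\log\sigma(f(\X))_Y$.

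\begin{thm}\label{thm:balanced}
If $p$ is uniform, then $L=\log M-J$. Thus minimising $L$ is the same as maximising $J$, and $\inf_{f\in\mathcal{N}}L(f)=\log M-\I$.
\end{thm}

\begin{proof}
For uniform $p$ we have $\sigma_p=M\sigma$. The value of the infimum follows from Theorem~\ref{thm:main}(a), whose proof does not use the present theorem.
\end{proof}

\subsection{PC-softmax with Imbalanced Labels}

\begin{thm}\label{thm:main}
For every distribution of $(\X,Y)$, the following hold.
\begin{enumerate}
\item[(a)] The infimum over $\mathcal{N}$ of the expected cross-entropy with PC-softmax is $-\I$. That is, $\sup_{f\in\mathcal{N}}J(f)=\I$.
\item[(b)] The estimator is strongly consistent. For each $\varepsilon>0$ there is a shallow network such that, for every compact family $\F$ containing it, almost surely
\[
|\In(\F)-\I|\le\varepsilon\quad\text{for all sufficiently large }n .
\]
\end{enumerate}
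\end{thm}

The complete proof is in Appendix~\ref{sec:proofs}. It applies equally if $J_n$ uses the true $p$ in place of $\hat p$.

Part (b) is strong consistency in the sense of~\cite{belghazi2018,qin2019}, where the family may depend on $\varepsilon$. The threshold for $n$ has to depend on the sample. Indeed, for every $n$ there is a positive probability that all $n$ labels coincide, and then $J_n$ is identically zero.

\section{Impact of the Likelihood Ratio on the Proof}

This section lists the steps that the new argument removes, and then draws one further consequence.

\subsection{Comparison with earlier proofs}

\textbf{Estimation}: The proof in~\cite{qin2019} applies the uniform law of large numbers three times and uses a Lipschitz constant for the logarithm on a bounded range. The proof in~\cite{shalev2020} assumes a bounded loss and applies the uniform law once. Both also need the variational bound as a separate step. Here Lemma~\ref{lem:sandwich} does the work of both steps, and the variational bound is its special case for a family with one member.

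\textbf{Approximation}: The proof in~\cite{qin2019} approximates $\log r$ in mean under the product of the marginals, which is impossible if some $P(y\mid\X)$ vanishes with positive probability. It then linearises the objective, and so must control exponentials of the network. In~\cite{shalev2020}, approximation in Kullback--Leibler divergence is stated as a consequence of universal approximation, without further proof. Lemma~\ref{lem:approx} instead approximates the bounded function $\log(r+\delta)$. The loss is left intact, and is globally Lipschitz in the logits. Approximation in mean is therefore enough, and we prove it in one paragraph.

\subsection{Growing networks}

Strong consistency also holds in its usual statistical sense, with one estimator for all distributions and all accuracies.

\begin{cor}\label{cor:growing}
Let $\psi$ be Lipschitz, and let $k_n\to\infty$ with $k_n\log n=o(n)$. Let $\F_n$ consist of the shallow networks of width $k_n$ with all parameters in $[-n,n]$. Then $\In(\F_n)\to\I$ almost surely, for every distribution of $(\X,Y)$.
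\end{cor}

\begin{proof}
Moving each of the $(M+D+1)k_n$ parameters by at most $\tau$ within $[-n,n]$ moves the network by at most $Cnk_n\tau$, where $C$ depends only on $\psi$ and $\mathcal{X}$. A grid of mesh $\delta/(Cnk_n)$ therefore gives a $\delta$-net of size $e^{O(k_n\log n)}=e^{o(n)}$. Every shallow network belongs to $\F_n$ for large $n$, after padding with zero units. Apply Lemma~\ref{lem:sandwich} to the networks given by Lemma~\ref{lem:approx} for $\delta=1,\frac12,\frac13,\dots$.
\end{proof}

The uniform law fails for these families. Take two equally likely labels and fix $c=\psi(b)>0$. For large $n$, the constant network $f_n=(cn,0)$ lies in $\F_n$, and
\[
J_n(f_n)-J(f_n)=cn\big(\hat p_1-\tfrac12\big)+o(1)\quad\text{almost surely}.
\]
By the central limit theorem, this difference is of order $\sqrt n$.

\section{Conclusion}

The theorem of Qin, Kim and Gedeon follows from two facts: some network predicts almost as well as the posterior, and no network from a family of subexponential covering size predicts appreciably better on a large sample. Like the original, the result concerns the optimal loss, and says nothing about whether gradient descent attains it.

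The individual tools come from earlier work. The likelihood ratio bound is known in coding as Barron's lemma, or the no-hypercompression inequality~\cite{barron1985,grunwald2007}. Bounds of this kind are combined with countable families or covers in the theory of density estimation~\cite{barron1991,wong1995}. The density argument in Lemma~\ref{lem:approx} is Cybenko's~\cite{cybenko1989}, in the $L^p$ setting of Hornik~\cite{hornik1991}. Smoothing a posterior by a small constant is standard (see, e.g.,~\cite{bilodeau2023}), as is passing from density in mean to the optimal risk for a Lipschitz loss~\cite{steinwart2008}. For growing networks, empirical process methods give consistency and rates for divergence estimators~\cite{sreekumar2021} and rates for posterior estimators~\cite{yara2024}; we prove no rates. Our contribution is the combination of these tools into a short and complete proof of the present theorem.

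\appendix
\section{Proofs}\label{sec:proofs}

We prove two lemmas and then combine them. Both use the following inequality, valid for positive probability vectors $q,q'$ and all $z,z'\in\R^M$:
\begin{equation}
\big|\log\sigma_q(z)_y-\log\sigma_{q'}(z')_y\big|\le 2|z-z'|+\max_j\big|\log(q_j/q'_j)\big| .
\label{eq:lip}
\end{equation}
It holds because each exponential in~\eqref{eq:pc} changes by a factor of at most $e^{|z-z'|}$, and each weight by a factor of at most $\exp\max_j|\log(q_j/q'_j)|$.

\begin{lem}\label{lem:approx}
For every $\delta>0$ there is a shallow network $f$ with $J(f)\ge\I-3\delta$.
\end{lem}

\begin{proof}
The map $g(\x)_y=\log(r(\x)_y+\delta)$ is bounded, and
\[
\sigma_p(g(\x))_y=\frac{r(\x)_y+\delta}{1+\delta}\ge e^{-\delta}\,r(\x)_y .
\]
Hence $J(g)\ge\I-\delta$. By~\eqref{eq:lip}, it suffices to find a shallow $f$ with $\E|f(\X)-g(\X)|\le\delta$. Treating each output separately, we need only show that the units $\psi(a\cdot\x+b)$ span a dense subspace of $L^2(P_\X)$.

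Let $h\in L^2(P_\X)$ be orthogonal to all units. Put $s=\psi$, or $s(u)=\psi(u)-\psi(u-1)$ for the ReLU. As $t\to\infty$, the function $s\big(t(a\cdot\x-b)+\sqrt t\,\big)$ tends boundedly to the indicator of $\{a\cdot\x\ge b\}$, so $h$ integrates to zero over every such set. The finite measures $h^+P_\X$ and $h^-P_\X$ thus have the same image under every map $\x\mapsto a\cdot\x$. They therefore have the same Fourier transform and are equal, so $h=0$.
\end{proof}

\begin{lem}\label{lem:sandwich}
Let $\F_n\subset\mathcal{N}$ be non-random families that, for each fixed $\delta>0$, have $\delta$-nets $\G_n$ of size $e^{o(n)}$. If $f\in\F_n$ for all large $n$, then almost surely
\[
J(f)\le\liminf_n\In(\F_n)\le\limsup_n\In(\F_n)\le\I .
\]
\end{lem}

\begin{proof}
By the strong law of large numbers, $\rho_n=\max_y|\log(\hat p_y/p_y)|$ tends to $0$ almost surely. By~\eqref{eq:lip} and the strong law, $J_n(f)\to J(f)$ almost surely. This gives the first inequality.

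For the last inequality, consider the likelihood ratio
\[
R_n(g)=\prod_{i=1}^n\frac{\sigma_p(g(\X_i))_{Y_i}}{r(\X_i)_{Y_i}} .
\]
Given $\X_i=\x$, the label equals $y$ with probability $p_y\,r(\x)_y$. The $i$th factor thus has conditional mean at most $\sum_yp_y\,\sigma_p(g(\x))_y=1$, and independence gives $\E R_n(g)\le1$. By Markov's inequality,
\[
P\Big(\max_{g\in\G_n}R_n(g)>e^{n\delta}\Big)\le|\G_n|\,e^{-n\delta},
\]
which is summable in $n$. By the Borel--Cantelli lemma, almost surely $\max_{g\in\G_n}R_n(g)\le e^{n\delta}$ for all large $n$. Take logarithms, and use~\eqref{eq:lip} to pass from $\G_n$ to $\F_n$ and from $p$ to $\hat p$:
\[
\In(\F_n)\le\frac1n\sum_{i=1}^n\log r(\X_i)_{Y_i}+3\delta+\rho_n .
\]
The right side tends to $\I+3\delta$ by the strong law. Let $\delta$ run through $1,\frac12,\frac13,\dots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:sandwich} with $\F_n=\{f\}$ gives $J(f)\le\I$ for every $f\in\mathcal{N}$. With Lemma~\ref{lem:approx}, this proves (a). For (b), take $f$ from Lemma~\ref{lem:approx} with $\delta=\varepsilon/4$, and apply Lemma~\ref{lem:sandwich} with $\F_n=\F$.
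\end{proof}

\paragraph{Remark.}
The proof never needs the limit of $\In(\F)$ for an arbitrary compact family, which is the subject of the second lemma of~\cite{qin2019}. That limit can also be read off from~\eqref{eq:lip}. If $\G$ is a $\delta$-net of $\F$, then $\sup_\F|J_n-J|\le\max_\G|J_n-J|+4\delta$ once every label has appeared. The maximum tends to $0$ almost surely, so $\In(\F)\to\sup_\F J$ almost surely.

\end{document}
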